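# The matrix-vector complexity of inexact path-following for strongly convex quadratic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with the Hessian an inexact interior-point method needs in order to travel through the two-sided neighborhood of the central path used by Li and Toh. Let $n$ be the rank of the Euclidean Jordan algebra, whose dimension is unrestricted, and let the Hessian be positive definite with condition number at most $\kappa$. All other computation is free. When $n$ and $\kappa$ exceed fixed constants and $\epsilon\le n^{-60}\kappa^{-2}$, the worst-case number of products needed to reach accuracy $\epsilon$ is $\Theta(\sqrt{n\kappa}\,\ln^2(1/\epsilon))$. The lower bound allows randomization, preconditioning and any reuse of earlier products. By contrast, $O(\sqrt\kappa\ln(1/\epsilon))$ products suffice to compute a final point directly. We also relax the residual tolerance from $\theta$ to $\theta^a$, where $\theta$ is the infeasibility parameter. As $\epsilon\to0$, the complexity keeps its order for every fixed $a\in(1/2,1]$ and falls to $O(\sqrt\kappa\ln(1/\epsilon))$ for every fixed $a\in(0,1/2)$.

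**Keywords.** symmetric cone programming, inexact interior-point method, iterative linear solver, matrix-vector complexity, lower bound

## 1. Introduction

The aim of this paper is to find how far the total work of the iterative solver inside an inexact path-following interior-point method (IPM) can be reduced. Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_p$ be a Euclidean Jordan algebra of rank $n$, with unit element $e$ and cone of squares $\mathcal K$. The problems of interest are

$$(P)\qquad \min\ f(x):=\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ \ x\in\mathcal K,$$

$$(D)\qquad \max\ -\tfrac12\langle x,\mathcal Hx\rangle+b^Ty\quad\text{s.t.}\quad \mathcal A^Ty+z=\nabla f(x),\ \ z\in\mathcal K.$$

We denote by $\mathcal P(n,\kappa)$ the class of such problems, of any dimension, that satisfy the following assumptions.

**Assumption 1.** The map $\mathcal A$ is surjective, and some $(x,y,z)$ with $x,z\in\operatorname{int}\mathcal K$ is feasible for both problems.

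**Assumption 2.** The operator $\mathcal H$ is self-adjoint with $\kappa^{-1}I\preceq\mathcal H\preceq I$. There is an optimal solution $(x_*,y_*,z_*)$ with $x_*,z_*\prec e/2$.

The last condition says that the starting point $x=z=e$ is large enough, as is customary for infeasible IPMs.

Inexact IPMs for semidefinite programming were analyzed by Kojima, Shida and Shindoh [9] and by Zhou and Toh [18]. Li and Toh [10] extended the latter analysis to (P). Their Algorithm IIPF takes $O(n^2\ln(1/\epsilon))$ iterations, whatever the dimension of $\mathcal J$. For quadratic programs over the orthant, Gondzio [8] obtained $O(\sqrt n\ln(1/\epsilon))$ inexact iterations from a feasible start, and Lu, Monteiro and O'Neal [11] bounded the inner iterations as well for a particular preconditioner. Preconditioners for quadratic semidefinite programs are studied in [17].

The reason given in [10] for allowing inexactness is that an iterative solver uses only matrix-vector products. The total number of these products is therefore a basic measure of cost. On $\mathcal P(n,\kappa)$ one expects about $\sqrt\kappa\ln(1/\epsilon)$ products for each Newton system, and about $\sqrt n\ln(1/\epsilon)$ systems in a short-step method. Consecutive systems are close, however, and they all involve the same $\mathcal H$. It is natural to hope that warm starts, recycled Krylov subspaces or updated preconditioners make the total much smaller than the product of these two numbers.

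Earlier lower bounds treat the two levels separately. For outer iterations, see Todd and Ye [16], Deza, Nematollahi and Terlaky [6], and Allamigeon et al. [1]. We borrow from [6] the device of repeating a constraint to steer the central path, and from [1] the view of an IPM as a polygon inside a neighborhood. For one positive definite linear system, the bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$ is due to Nemirovski and Yudin [12] for deterministic algorithms. Following [3, 4], it was extended to randomized algorithms by Dereziński, Epperly and Meyer [5], and Shamir [15] gave a simple proof. These two kinds of bounds cannot simply be multiplied, since a product computed in one iteration remains available in all later ones.

In this paper we show that the costs do multiply. We construct second-order cone programs on which every path through the neighborhood of [10] must solve, to high accuracy, $\Omega(\sqrt n\ln(1/\epsilon))$ linear systems with independent right-hand sides. It follows that $\Omega(\sqrt{n\kappa}\ln^2(1/\epsilon))$ products with $\mathcal H$ are needed, provided that $n$ is large, $\kappa\ge9$ and $\epsilon\le n^{-60}\kappa^{-2}$. This covers Algorithm IIPF with any admissible step lengths and any linear solver. We prove a matching upper bound in the model where only these products are counted.

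The same argument shows how much can be gained by weakening the accuracy conditions. In [10] the accumulated residual errors are proportional to the infeasibility parameter $\theta$. For small enough $\epsilon$, allowing errors proportional to $\theta^a$ saves at most a constant factor when $a>1/2$ is fixed. When $a<1/2$, the factor $\sqrt n\ln(1/\epsilon)$ disappears as $\epsilon\to0$. At $a=1/2$ we prove only an upper bound.

Section 2 collects notation. Section 3 defines the neighborhoods and the cost model. Sections 4 and 5 contain the lower and upper bounds. A lemma on linear systems used in section 4 is proved in section 6.

## 2. Euclidean Jordan algebras

We follow [7, 14]. The inner product is $\langle x,z\rangle=\operatorname{tr}(x\circ z)$, and $\|\cdot\|$ is its norm. The largest absolute value of an eigenvalue of $x$ is $\|x\|_2$. Thus $\|x\|_2\le\|x\|$, $\|e\|=\sqrt n$, and $\|x\|\le\operatorname{tr}x$ for $x\succeq0$.

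Let $\mathbf Q$ be the quadratic representation. For $x,z,p\succ0$ we have

$$\operatorname{tr}(\mathbf Q(x^{1/2})z)=\langle x,z\rangle,\qquad (\mathbf Q(p)x)^{-1}=\mathbf Q(p^{-1})x^{-1}.$$

The spectrum of $\mathbf Q(x^{1/2})z$ is unchanged by the scaling $(x,z)\mapsto(\mathbf Q(p)x,\mathbf Q(p^{-1})z)$ [14, Proposition 21].

The lower bound uses only half-lines, which have rank one, and second-order cones, which have rank two. We always take orthonormal coordinates, so that $\langle\cdot,\cdot\rangle$ is the dot product. A second-order cone is then $\{(w_0;w):w_0\ge\|w\|\}$, and the eigenvalues of $(w_0;w)$ are $(w_0\pm\|w\|)/\sqrt2$.

## 3. Neighborhoods of the infeasible central path

The starting point is $(x,y,z)=(e,0,e)$. Put $d=e-x_*$ and $g=e-z_*$, so that $0\prec d,g\preceq e$. The initial residuals are

$$R_0^p:=\mathcal Ae-b=\mathcal Ad,\qquad R_0^d:=e-\nabla f(e)=g-\mathcal Hd-\mathcal A^Ty_*.\tag{1}$$

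Fix $\gamma,\gamma_p,\gamma_d\in(0,1)$ and $a\in(0,1]$. Let $\mathcal N_a$ be the set of $(\theta,\nu,x,y,z)$ with $0<\theta\le\nu\le1$ and $x,z\succ0$ such that

$$\|\mathcal A^+(\mathcal Ax-b-\theta R_0^p)\|\le\gamma_p\theta^a,\qquad \|\mathcal A^Ty+z-\nabla f(x)-\theta R_0^d\|\le\gamma_d\theta^a,\tag{2}$$

$$\|\mathbf Q(x^{1/2})z-\nu e\|_2\le\gamma\nu.\tag{3}$$

Here $\mathcal A^+$ is the pseudo-inverse. The set $\mathcal N_1$ is the neighborhood of [10], with the scale $\rho$ of that paper equal to one. Assumption 2 implies the starting conditions (17)–(18) of [10] whenever $\gamma_p+\gamma_d\le1/2$.

Let $n_i$ be the rank of $\mathcal J_i$. We define $\mathcal N_a^+$ by replacing (3) with

$$|\langle x_i,z_i\rangle-n_i\nu|\le\gamma n_i\nu\quad\text{for every factor }\mathcal J_i.\tag{4}$$

Taking traces shows that $\mathcal N_a\subseteq\mathcal N_a^+$.

A *method* receives $\mathcal J,\mathcal A,b,c,\kappa$ and $\epsilon$. It can learn about $\mathcal H$ only through *products* $x\mapsto\mathcal Hx$, chosen adaptively. It may be randomized, and every other measurable operation on real numbers is free. It returns a finite sequence of points that begins at $(1,1,e,0,e)$ and ends with $\nu\le\epsilon$. We say that it *traverses* a set if the polygon through these points lies in the set.

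In particular, a method may solve exactly any auxiliary problem whose Hessian it knows, and it may build any preconditioner from earlier products.

We check that this model covers Algorithm IIPF. Write $H_p(x,z)=\mathbf Q(p)x\circ\mathbf Q(p^{-1})z$. For constants $0<\eta_2\le\eta_1\le1$ and a scaling element $p\succ0$, the directions in [10] satisfy

$$H_p(x,z)+H_p(\Delta x,z)+H_p(x,\Delta z)=(1-\eta_2)\nu e+r^c,\qquad\|r^c\|\le\tfrac12\gamma(1-\eta_2)\nu.\tag{5}$$

A step of length $\alpha\in[0,1]$ multiplies $\theta$ by $1-\alpha\eta_1$ and $\nu$ by $1-\alpha\eta_2$.

**Lemma 1.** *If such a step begins and ends in $\mathcal N_1$, then the whole segment lies in $\mathcal N_1^+$.*

*Proof.* All the conditions except (4) are convex. Along the direction, (4) is a pair of inequalities $h(\cdot)\ge0$ with $h$ quadratic. We know that $h(0)\ge0$ and $h(\alpha)\ge0$. The trace of the $i$th component of (5) gives

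$$h(0)+h'(0)=\gamma n_i(1-\eta_2)\nu\pm\operatorname{tr}r_i^c\ge0.$$

Hence, for $t\in[0,1]$,

$$h(t\alpha)=(1-t)^2h(0)+2t(1-t)\big(h(0)+\tfrac\alpha2h'(0)\big)+t^2h(\alpha)\ge0.\qquad\square$$

## 4. A lower bound on the number of products

Throughout this section we assume that

$$\tfrac12<a\le1,\qquad n\ge\frac{10^6}{1-\gamma},\qquad\kappa\ge9,\qquad\Xi:=\frac{\epsilon^{1-2a}}{\kappa}\ge n^{60}.\tag{6}$$

We have not optimized the constants. Set

$$\eta=\Xi^{-1/10}\le n^{-6},\qquad s=\Big\lfloor\tfrac1{50}\sqrt{(1-\gamma)n}\Big\rfloor\ge20,\qquad k=\Big\lfloor\tfrac s4\ln(1/\eta)\Big\rfloor,$$

and let $t_i=\exp(-i/s)$ for $1\le i\le k$. Let $I_1,\dots,I_J$ be the nonempty residue classes of $\{1,\dots,k\}$ modulo $s^2$. Then $J\le s^2$, and $\sum_{i\in I_j}t_i\le t_1/(1-\exp(-s))\le1$ for each $j$. Put $N=n-2-4J$.

We first construct a pair of linear conic problems. Let $\mathcal K'\subset\mathcal J'$ be the product of $N$ half-lines and, for each $j$, a pair of second-order cones of dimension $1+|I_j|$. Its rank is $n-2$. Define affine spaces $\mathcal U,\mathcal V\subset\mathcal J'$ as follows.

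| | $u\in\mathcal U$ | $v\in\mathcal V$ |
|---|---|---|
| half-lines | all equal to $M:=\sum_{i=1}^k\lambda_i$ | $Y_1,\dots,Y_N$, with sum $Y$ |
| first cone of pair $j$ | $(\alpha_j;\ (t_i\lambda_i)_{i\in I_j})$ | $(1;\ (-\varphi_i)_{i\in I_j})$ |
| second cone of pair $j$ | $(\beta_j;\ (\lambda_i/t_i)_{i\in I_j})$ | $(\omega;\ (-\psi_i)_{i\in I_j})$ |
| constraints | $\sum_j\beta_j=1$ | $t_i\varphi_i+\psi_i/t_i=Y$ for all $i$ |

The parameters are otherwise arbitrary real numbers, and $\omega$ is common to all pairs.

On $\mathcal V\cap\mathcal K'$ we have $0\le Y\le t_i+\omega/t_i$ for every $i$. The right-hand sides are tangents to the curve $Y=2\sqrt\omega$. The $N$ half-lines will press $Y$ against these tangents, so that as $\omega$ decreases each multiplier $\lambda_i$ in turn dominates the others. Tangents with distant indices hardly interact. They can therefore share a pair of cones, which keeps the rank independent of $k$.

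The contributions to $\langle u,v\rangle$ of the half-lines and of pair $j$ are

$$\Gamma_0=MY,\qquad\Gamma_j=\alpha_j+\omega\beta_j-Y\sum_{i\in I_j}\lambda_i.$$

Their sum is

$$\langle u,v\rangle=\sum_j\alpha_j+\omega.\tag{7}$$

By (7), the direction spaces of $\mathcal U$ and $\mathcal V$ are orthogonal. Their dimensions, $k+2J-1$ and $N+k+1$, add up to $\dim\mathcal J'$. We may therefore call them $\mathcal L$ and $\mathcal L^\perp$.

Define $u^\circ\in\mathcal U$ by $\alpha_j=\beta_j=1/J$ and $\lambda=(t_1/(2J),0,\dots,0)$. Define $v^\circ\in\mathcal V$ by $Y_1=\dots=Y_N=1/N$, $\omega=2$, $\varphi_i=0$ and $\psi_i=t_i$. Since $J\le n/2500$, we have

$$u^\circ,v^\circ\succeq e/n,\qquad\|u^\circ\|,\|v^\circ\|\le\sqrt n,\qquad\langle u^\circ,v^\circ\rangle=3.\tag{8}$$

**Lemma 2.** *Let $u\in\mathcal U\cap\mathcal K'$, $v\in\mathcal V\cap\mathcal K'$ and $\mu>0$ satisfy*

$$\Gamma_0\ge1000s^2\mu,\qquad\Gamma_j\le9\mu\quad(1\le j\le J).\tag{9}$$

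*(a) If $\mu=1$, then $\omega>1$.*

*(b) If $\omega=t_\ell^2$, then $|\lambda_\ell|-\sum_{i\ne\ell}|\lambda_i|\ge\mu$.*

*Proof.* (a) For $i\in I_j$ we have $|\lambda_i|\le t_i\beta_j$, so $M\le1$. If $\omega\le1$, then $\Gamma_0\le t_1+1/t_1\le3$, contrary to (9).

(b) Put

$$\varrho=9\mu/t_\ell,\qquad S_j=\alpha_j/t_\ell+t_\ell\beta_j,\qquad\Lambda_j=\sum_{i\in I_j}|\lambda_i|.$$

Since $0\le Y\le2t_\ell$, condition (9) gives

$$M\ge54s^2\varrho,\qquad S_j\le\varrho+2\Lambda_j.\tag{10}$$

For $i\in I_j$, the inequalities $\alpha_j\ge t_i|\lambda_i|$ and $\beta_j\ge|\lambda_i|/t_i$ give

$$2|\lambda_i|\le S_j\operatorname{sech}\big((i-\ell)/s\big).\tag{11}$$

Choose a member $i_j$ of $I_j$ nearest to $\ell$, and let $h_j=|i_j-\ell|$. The other members of $I_j$ are at distance at least $s^2/2$ from $\ell$. Summing a geometric series on each side of $\ell$, we get

$$\sum_{i\in I_j\setminus\{i_j\}}\operatorname{sech}\big((i-\ell)/s\big)\le5\exp(-s/2)\le\delta:=\frac1{6s^2}.$$

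Suppose first that $\ell\notin I_j$. Then

$$1-\operatorname{sech}(h_j/s)\ge\frac{h_j^2}{2s^2+h_j^2}\ge2\delta.$$

By (11), $S_j-2\Lambda_j\ge S_jh_j^2/(4s^2+2h_j^2)$. Together with (10), this yields

$$\Lambda_j\le S_j/2\le(1+2s^2/h_j^2)\varrho.$$

The indices $i_j$ are distinct, so these $\Lambda_j$ add up to at most $(1+2\pi^2/3)s^2\varrho\le8s^2\varrho$.

For the class containing $\ell$, put $\Lambda'=\Lambda_j-|\lambda_\ell|$. By (10) and (11), $2\Lambda'\le\delta(\varrho+2|\lambda_\ell|+2\Lambda')$, so $\Lambda'\le\varrho+|\lambda_\ell|/4$. Altogether,

$$\sum_{i\ne\ell}|\lambda_i|\le9s^2\varrho+\tfrac14|\lambda_\ell|.$$

Hence $54s^2\varrho\le M\le9s^2\varrho+\frac54|\lambda_\ell|$, which gives $|\lambda_\ell|\ge36s^2\varrho$. The difference in (b) is therefore at least $18s^2\varrho\ge\mu$. $\square$

Next we embed this pair in a quadratic problem. We use a scale at which the quadratic term and the residuals in (2) barely disturb it. Put

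$$\sigma=\eta^2,\qquad\bar\nu=\epsilon/\eta,\qquad\tau_p=\sigma\sqrt{\kappa\bar\nu},\qquad\tau_d=\sigma^{-1}\sqrt{\bar\nu/\kappa},\qquad\Delta=\sigma^2\sqrt{\bar\nu/\kappa}.$$

By (6) we have $\bar\nu\le1$ and $\kappa\bar\nu\le\kappa\bar\nu^{2a-1}\le\eta^9\le\sigma^4n^{-6}$. Consequently

$$\tau_p\tau_d=\bar\nu,\qquad\Delta=\frac{\sigma\tau_p}\kappa=\sigma^3\tau_d,\qquad n^3\bar\nu^a\le\Delta,\qquad\tau_p,\tau_d\le\sigma\le n^{-12}.\tag{12}$$

Let $D\ge k$, and regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^D$. Define $\mathcal E:\mathcal J'\to\mathbb R^k$ by letting $(\mathcal Eu)_i$, for $i\in I_j$, be $t_i$ times entry $i$ of the second cone of pair $j$. Then $\mathcal E$ has norm at most one, and $\mathcal Eu=\lambda$ on $\mathcal U$.

Let $\mathcal K$ be the product of $\mathcal K'$ and a second-order cone of dimension $1+D$. For a symmetric $D\times D$ matrix $G$ with spectrum in $[2/\kappa,1-1/\kappa]$, consider

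$$(P_G)\qquad\begin{aligned}\min\ \ &\kappa^{-1}\big(\|x'\|^2+w_0^2-\langle\mathcal Ex',w\rangle\big)+\tfrac12w^TGw+\tau_d\langle v^\circ,x'\rangle\\ \text{s.t.}\ \ &x'\in\tau_p\mathcal U,\quad w_0=\tfrac12,\quad x=(x',w_0,w)\in\mathcal K.\end{aligned}$$

Write the affine constraints as $\mathcal Ax=b$ with $\mathcal A\mathcal A^T=I$. The range of $\mathcal A^T$ is $\mathcal L^\perp\times\mathbb R\times\{0\}$, and $\mathcal A,b,c$ do not depend on $G$.

For $u,v\in\mathcal J'$, let $\Pi_{\mathcal U}u$ and $\Pi_{\mathcal V}v$ be the orthogonal projections, and define the *roundings*

$$\tilde u=(1-n\sigma)\Pi_{\mathcal U}u+n\sigma u^\circ\in\mathcal U,\qquad\tilde v=(1-n\sigma)\Pi_{\mathcal V}v+n\sigma v^\circ\in\mathcal V.$$

**Lemma 3.** *Let $x=(\tau_pu,w_0,w)$ and $z=(\tau_dv,\zeta_0,\zeta)$ lie in $\mathcal K$. Suppose that*

$$\langle x,z\rangle\le2n\bar\nu,\qquad\|\mathcal A^+(\mathcal Ax-b)\|\le\Delta,\qquad\operatorname{dist}\big(z-\nabla f(x),\operatorname{range}\mathcal A^T\big)\le\Delta.\tag{13}$$

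*Then the following hold.*

*(a) $x,z\prec e/2$.*

*(b) $\tilde u,\tilde v\in\mathcal K'$. The contributions of any set of factors to $\langle u,v\rangle$ and to $\langle\tilde u,\tilde v\rangle$ differ by at most $\eta$.*

*(c) $\sqrt2\,\|G(\kappa w/\tau_p)-\mathcal E\tilde u\|\le\eta^{4/3}$.*

*Proof.* We use (12) throughout. The second condition in (13) gives $\operatorname{dist}(u,\mathcal U)\le\sigma$ and $|w_0-\frac12|\le\Delta$. The leading entries of $u$ in the second cones thus sum to at most $1+\sqrt J\sigma\le2$. Since $u\in\mathcal K'$, it follows that $\|\mathcal Eu\|\le2$.

The last component of the third condition says that $\zeta=Gw-r$ with $\|r-\tau_p\mathcal Eu/\kappa\|\le\Delta$. In particular $\|r\|\le3\tau_p/\kappa$, and

$$\langle w,\zeta\rangle\ge\tfrac2\kappa\|w\|^2-\|w\|\|r\|\ge-\tfrac\kappa8\|r\|^2\ge-\bar\nu.$$

As $w_0\zeta_0+\langle w,\zeta\rangle\le2n\bar\nu$, we obtain $w_0\zeta_0\le\Delta$. Therefore

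$$\|\zeta\|\le\zeta_0\le3\Delta,\qquad\|w\|\le\tfrac\kappa2\|\zeta+r\|\le2\tau_p,\qquad\|G(\kappa w/\tau_p)-\mathcal Eu\|\le4\sigma.\tag{14}$$

The first component of $z-\nabla f(x)$ is $\tau_d(v-v^\circ-2\sigma^2u)+\mathcal E^Tw/\kappa$. By (13) and (14), there are $\bar u,\bar v$ such that

$$\|\bar u-u^\circ\|\le\sigma,\qquad\|\bar v-v^\circ\|\le3\sigma^2,\qquad u-\bar u\in\mathcal L,\qquad v-\bar v-2\sigma^2u\in\mathcal L^\perp.$$

Orthogonality gives

$$\langle u-\bar u,v-\bar v\rangle=2\sigma^2\langle u-\bar u,u\rangle\ge-\tfrac12\sigma^2\|\bar u\|^2\ge-1.$$

By (8), $\bar u,\bar v\succeq e/(2n)$ and $\langle\bar u,\bar v\rangle\le4$. Also $\langle u,v\rangle\le2n$. Hence

$$\frac{\|u\|+\|v\|}{2n}\le\langle u,\bar v\rangle+\langle\bar u,v\rangle\le2n+5.$$

So $\|u\|+\|v\|\le5n^2$. With (14) and $|w_0-\frac12|\le\Delta$, this proves (a). It also shows that $\operatorname{dist}(v,\mathcal V)\le(3+10n^2)\sigma^2\le\sigma$.

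Since $n\sigma u^\circ\succeq\sigma e$ and $\|\Pi_{\mathcal U}u-u\|\le\sigma$, we have $\tilde u\succeq(1-n\sigma)u\succeq0$. Moreover,

$$\|\tilde u-u\|\le\sigma+n\sigma(5n^2+\sqrt n)\le6n^3\sigma.$$

The same statements hold for $v$. The difference in (b) is thus at most $6n^3\sigma(5n^2+6n^3\sigma)\le n^6\sigma\le\eta$. By (14), the left side of (c) is at most $\sqrt2(4+6n^3)\sigma\le n^4\eta^2\le\eta^{4/3}$. $\square$

**Lemma 4.** *The problem $(P_G)$ belongs to $\mathcal P(n,\kappa)$. Every point of $\mathcal N_a^+$ with $\nu\le\bar\nu$ satisfies (13).*

*Proof.* The Hessian differs from $\operatorname{diag}(\frac2\kappa I,\frac2\kappa,G)$ by an operator of norm at most $1/\kappa$. So its spectrum lies in $[1/\kappa,1]$.

The point $(\tau_pu^\circ,\frac12,0)$ is strictly primal feasible, and $f$ is strongly convex. Hence $f-\ln\det$ has a minimizer on the feasible set, and its optimality conditions give Assumption 1. For the same reasons there is a primal-dual solution with zero gap. It satisfies (13), so Lemma 3(a) gives Assumption 2.

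Now take a point of $\mathcal N_a^+$ with $\nu\le\bar\nu$. Condition (4) gives $\langle x,z\rangle\le2n\bar\nu$. By (1), (2) and (12), the other two quantities in (13) are at most $(2\sqrt n+1)\bar\nu^a\le\Delta$. $\square$

The last ingredient concerns several linear systems with the same matrix. The algorithm is allowed to choose their right-hand sides.

**Lemma 5.** *Let $0<\xi_-<\xi_+$ and $q=(\sqrt{\xi_+}+\sqrt{\xi_-})/(\sqrt{\xi_+}-\sqrt{\xi_-})$. For all integers $k\ge1$ and $T\ge0$, there are $D\ge k$ and a random symmetric $D\times D$ matrix $G$, with spectrum in $[\xi_-,\xi_+]$, that have the following property. If a randomized algorithm makes at most $T$ products with $G$ and returns $w^1,\dots,w^k\in\mathbb R^D$ and $\lambda^1,\dots,\lambda^k\in\mathbb R^k$, then with probability at least $3/4$,*

$$\prod_{\ell=1}^k\big(\sqrt2\,\|Gw^\ell-\lambda^\ell\|\big)\ \ge\ q^{-(T+k)}\,|\det(\lambda^1,\dots,\lambda^k)|.\tag{15}$$

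The proof is given in section 6. We can now state the main result.

**Theorem 1.** *Assume (6). Suppose that, on every problem in $\mathcal P(n,\kappa)$ whose cone is a product of half-lines and second-order cones, a method makes at most $T$ products and traverses $\mathcal N_a^+$ with probability at least $1/2$. Then*

$$T\ \ge\ 10^{-6}\sqrt{(1-\gamma)\,n\kappa}\ \ln^2\!\big(\epsilon^{1-2a}/\kappa\big).$$

*Proof.* Draw $G$ as in Lemma 5, with $\xi_-=2/\kappa$ and $\xi_+=1-1/\kappa$, and run the method on $(P_G)$. Each product with $\mathcal H$ takes one product with $G$.

Suppose that the polygon lies in $\mathcal N_a^+$. Consider the arc that ends at its first point with $\nu=\epsilon$ and begins at the last earlier point with $\nu=\bar\nu$. On this arc $\mu:=\nu/\bar\nu\in[\eta,1]$, and Lemma 3 applies by Lemma 4. By (4) and Lemma 3(b), the roundings $(\tilde u,\tilde v)$ satisfy

$$\Gamma_0\ge(1-\gamma)N\mu-\eta\ge1000s^2\mu,\qquad\Gamma_j\le8\mu+\eta\le9\mu.$$

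The coordinate $\omega$ of $\tilde v$ varies continuously along the arc. At the beginning it exceeds one, by Lemma 2(a). At the end, (7) gives

$$\omega\le\langle\tilde u,\tilde v\rangle\le(2n+1)\eta<\eta^{1/2}\le t_k^2.$$

So for each $\ell\le k$ the arc has a first point with $\omega=t_\ell^2$. At this point set $w^\ell=\kappa w/\tau_p$ and $\lambda^\ell=\mathcal E\tilde u$.

These vectors are computed from the output of the method without further access to $G$. Returning zeros when the required points do not exist, we obtain an algorithm to which Lemma 5 applies. With probability at least $1/4$, the polygon lies in $\mathcal N_a^+$ and (15) holds. Fix such an outcome.

By Lemma 2(b) and Gershgorin's theorem, every eigenvalue of the matrix $(\lambda^1,\dots,\lambda^k)$ has modulus at least $\eta$. Its determinant thus has modulus at least $\eta^k$. Lemma 3(c) and (15) give $\eta^{4k/3}\ge q^{-(T+k)}\eta^k$, that is,

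$$(T+k)\ln q\ge\tfrac k3\ln(1/\eta).$$

Since $\xi_+/\xi_-\ge4\kappa/9\ge4$, we have $\ln q\le2/(\sqrt{\xi_+/\xi_-}-1)\le6/\sqrt\kappa$. Hence

$$T\ge k\Big(\tfrac1{18}\sqrt\kappa\ln(1/\eta)-1\Big)\ge\tfrac1{36}k\sqrt\kappa\ln(1/\eta).$$

The theorem follows from $k\ge\frac s5\ln(1/\eta)$, $s\ge\frac1{53}\sqrt{(1-\gamma)n}$ and $\ln(1/\eta)=\frac1{10}\ln\Xi$. $\square$

**Remark.** By Lemma 1, the theorem with $a=1$ applies to every implementation of Algorithm IIPF that accesses $\mathcal H$ through products. The dimension of the hard problems has to grow as $\epsilon\to0$, because $\dim\mathcal J$ products reveal $\mathcal H$. Second-order cones permit this at fixed rank. The proof uses both sides of (4), and it makes no claim about one-sided neighborhoods.

## 5. A matching upper bound

In this section we consider any problem in $\mathcal P(n,\kappa)$ and any $\epsilon\le1/2$. We keep $\theta=\nu$. Constants in $O(\cdot)$ depend only on $\gamma$, $\gamma_d$ and $a$.

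Call $(x,y,z)$ a *$\nu$-center with error $r$* if $x\succ0$, $z=\nu x^{-1}$ and

$$\mathcal Ax-b=\nu R_0^p,\qquad\mathcal A^Ty+z-\nabla f(x)=\nu R_0^d+r.$$

Let $\Phi_\nu(x)=\nu\langle R_0^d,x\rangle-\nu\ln\det x$ if $x\succ0$ and $\mathcal Ax-b=\nu R_0^p$, and let $\Phi_\nu(x)=+\infty$ otherwise. This function is closed, convex and finite at $x_*+\nu d$. It is known to the method after one product. The minimizer $x(\nu)$ of $f+\Phi_\nu$ gives a $\nu$-center with error zero.

Define the proximal gradient map

$$X_\nu(u)=\arg\min_x\big\{\langle\nabla f(u),x\rangle+\tfrac12\|x-u\|^2+\Phi_\nu(x)\big\}.$$

By its optimality conditions, $X_\nu(u)$ gives a $\nu$-center with error $r=(I-\mathcal H)(X_\nu(u)-u)$. The map is nonexpansive and fixes $x(\nu)$, so

$$\|r\|\le2\|u-x(\nu)\|.\tag{16}$$

We use the following property of the accelerated proximal gradient method [2, Theorem 10.34]. Let $\Phi$ be proper, closed and convex, and let $\hat x$ minimize $f+\Phi$. After $j$ gradient evaluations from any start $u$, the objective error is at most $2\|u-\hat x\|^2/(j+1)^2$. By strong convexity, $\lceil4\sqrt\kappa\rceil$ products therefore halve the distance to $\hat x$. We call this a *halving round*.

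For a $\nu$-center $(x,y,z)$ and a $\nu'$-center $(x',y',z')$, put

$$W=\frac{\langle x,z'\rangle+\langle x',z\rangle}{\sqrt{\nu\nu'}}-2n.$$

This is the divergence used by Permenter [13].

**Lemma 6.** *We have $W\ge0$. Suppose that $W\le\gamma$, that $0\le\ln(\nu/\nu')\le\gamma$, and that the two errors have norms at most $\gamma_d\nu^a$ and $\gamma_d(\nu')^a$. Then the segment joining the two centers lies in $\mathcal N_a$.*

*Proof.* Scaling by $x^{-1/2}$ takes $(x,z)$ to $(e,\nu e)$ and $(x',z')$ to $(v,\nu'v^{-1})$ for some $v\succ0$. Let $v_i$ be the eigenvalues of $v$. The numbers

$$\delta_i=\nu v_i+\nu'/v_i-2\sqrt{\nu\nu'}$$

are nonnegative and sum to $\sqrt{\nu\nu'}\,W$. This proves the first claim.

At the point $(x_t,z_t)$ of the segment with parameter $\nu_t=(1-t)\nu+t\nu'$, the eigenvalues of $\mathbf Q(x_t^{1/2})z_t$ are

$$(1-t+tv_i)\big((1-t)\nu+t\nu'/v_i\big)=\nu_t+t(1-t)\big(\delta_i-(\sqrt\nu-\sqrt{\nu'})^2\big).$$

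Under the hypotheses, both $\delta_i$ and $(\sqrt\nu-\sqrt{\nu'})^2$ lie in $[0,2\gamma\nu']$. This gives (3). Condition (2) follows from the concavity of $\nu\mapsto\nu^a$. $\square$

For $a\ge1/2$, call a $\nu$-center *accurate* if $\|r\|\le\gamma\gamma_d\nu^a/(4\sqrt{n\kappa})$. Put $\phi=\langle g,x\rangle+\langle d,z\rangle\ge0$.

**Lemma 7.** *An accurate $\nu$-center satisfies $\phi\le3n$ and $\|x-x_*\|\le4\sqrt{n\kappa\nu}$. Two accurate centers with $h=\ln(\nu/\nu')\in(0,1]$ satisfy*

$$W\le2nh^2+2\sinh(h/2)(\phi'-\phi)+\frac\gamma{4n}.\tag{17}$$

*Proof.* Let $p=x-x'-(\nu-\nu')d$. By (1), $\mathcal Ap=0$, and $z-z'-(\nu-\nu')g$ differs from $\mathcal Hp+r-r'$ by an element of the range of $\mathcal A^T$. Therefore

$$\langle p,\,z-z'-(\nu-\nu')g\rangle\ge\frac{\|p\|^2}{2\kappa}-\frac\kappa2\|r-r'\|^2\ge\frac{\|p\|^2}{2\kappa}-\frac{\gamma\nu}{8n}.\tag{18}$$

The same argument applies with $(x',z',\nu',r')=(x_*,z_*,0,0)$. In that case we expand the left side and use

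$$\langle x_*+\nu d,z_*+\nu g\rangle=\nu(1-\nu)\operatorname{tr}(x_*+z_*)+n\nu^2\le n\nu.$$

This gives $\nu\phi+\|x-x_*-\nu d\|^2/(2\kappa)\le3n\nu$, and the first two claims follow.

For two accurate centers, (18) and $\langle d,g\rangle\le n$ give

$$\langle x,z'\rangle+\langle x',z\rangle\le n(\nu+\nu')+(\nu-\nu')(\phi'-\phi)+n(\nu-\nu')^2+\frac{\gamma\nu}{8n}.$$

Divide by $\sqrt{\nu\nu'}$, and use $\nu\nu'\le1$ and $2\cosh(h/2)-2+4\sinh^2(h/2)\le2h^2$. The result is (17). $\square$

**Theorem 2.** *For $\epsilon\le1/2$, there is a deterministic method that traverses $\mathcal N_a$ on every problem in $\mathcal P(n,\kappa)$. Its number of products is*

$$O\big(\sqrt{n\kappa}\,\ln(1/\epsilon)\,\ln(2n\kappa\epsilon^{1-2a})\big)\quad\text{if }\tfrac12\le a\le1,$$

$$O\big(\sqrt\kappa\ln(1/\epsilon)+\sqrt{n\kappa}\,\ln^2(2n\kappa)\big)\quad\text{if }0<a<\tfrac12.$$

*Proof.* Suppose first that $a\ge1/2$, and let $B=\gamma\lceil\gamma^{-1}\ln(1/\epsilon)\rceil$. The starting point is a $1$-center with error zero. Compute accurate centers at $\ln(1/\nu)=\gamma,2\gamma,\dots,B$. Whenever two consecutive centers have $W>\gamma$, bisect their interval in $\ln(1/\nu)$ and compute an accurate center at the midpoint.

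By Lemma 7, an interval of length $h$ has $W\le6nh+\gamma/4$. No interval with $h\le\gamma/(8n)$ is bisected, so the process stops. By Lemma 6, the resulting polygon lies in $\mathcal N_a$.

To count the centers, fix $h=\gamma2^{-j}$ and consider all $B/h$ intervals of the grid with spacing $h$. For the analysis only, place the center with error zero at each grid point that was never visited. The middle terms of (17) telescope, so

$$\sum W\le2nBh+4nh+\frac{\gamma B}{4nh}.$$

Each $W$ is nonnegative. The number of bisected intervals of length $h$ is therefore $O\big(B(nh+1/(nh))\big)$, and it is also at most $B/h$. Use the first bound for $\gamma/(8n)<h<n^{-1/2}$ and the second for $h\ge n^{-1/2}$. The resulting geometric series show that $O(\sqrt n\ln(1/\epsilon))$ centers are computed.

To compute a $\nu$-center, start from the adjacent known center with larger parameter. By Lemma 7, it is within $11\sqrt{n\kappa\nu}$ of $x(\nu)$. By (16), $O(\ln(2n\kappa\epsilon^{1-2a}))$ halving rounds followed by one application of $X_\nu$ give an accurate center. This proves the first bound.

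Now let $a<1/2$, and define $\nu_1$ by $\nu_1^{1/2-a}=\gamma_d/(18\sqrt{n\kappa})$. Run the preceding method with exponent $1/2$ and tolerance $\nu_1$. It stays in $\mathcal N_{1/2}\subseteq\mathcal N_a$ and uses $O(\sqrt{n\kappa}\ln^2(2n\kappa))$ products. It ends at a point $X_{\nu_2}(u_2)$ with $\nu_2\le\nu_1$ and $\|u_2-x_*\|\le5\sqrt{n\kappa\nu_2}$. If $\nu_2\le\epsilon$, we are done.

Otherwise, apply $O(\ln(1/\epsilon))$ halving rounds to (P) itself, starting from $e$, to find $u_3$ with $\|u_3-x_*\|\le\sqrt{n\kappa\epsilon}$. Move $u$ along the segment from $u_2$ to $u_3$ with $\nu=\nu_2$, and then decrease $\nu$ to $\epsilon$ with $u=u_3$. Because $\nabla f$ is affine, the two gradients at $u_2$ and $u_3$ determine all the centers $X_\nu(u)$ on this route. By (16) and Lemma 7, their errors have norm at most

$$18\sqrt{n\kappa\nu}\le\gamma_d\nu^a.$$

They form a continuous curve, by the implicit function theorem. Lemma 6 shows that a sufficiently fine inscribed polygon lies in $\mathcal N_a$. $\square$

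**Corollary 1.** *Fix $a\in(1/2,1]$ and $\gamma,\gamma_p,\gamma_d\in(0,1)$. Let $n\ge10^6/(1-\gamma)$, $\kappa\ge9$ and $\epsilon^{2a-1}\le n^{-60}\kappa^{-2}$. Then the least worst-case number of products needed to traverse $\mathcal N_a$ on $\mathcal P(n,\kappa)$, deterministically or with probability at least $1/2$, is*

$$\Theta\big(\sqrt{n\kappa}\,\ln^2(1/\epsilon)\big).$$

*Proof.* The hypotheses imply (6). They also give $\ln\Xi\ge(a-\frac12)\ln(1/\epsilon)$ and $2n\kappa\le1/\epsilon$. Apply Theorems 1 and 2. $\square$

**Remark.** A single point of $\mathcal N_1$ with $\nu=\epsilon$ can be computed from $e$ with $O(\sqrt\kappa\ln(n\kappa/\epsilon))$ products, by halving rounds for $f+\Phi_\epsilon$ and (16). In the range of Corollary 1, staying in the neighborhood thus costs an extra factor $\Omega(\sqrt n\ln(1/\epsilon))$. Theorem 2 treats the proximal subproblems as free. It shows that the count of products in Theorem 1 is sharp in this range, and it is not a bound on running time.

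## 6. Proof of Lemma 5

We use a random rotation to reduce an adaptive algorithm to polynomials in $G$, as in [4, 5, 15]. We then bound the degree of the determinant of the $k$ residual polynomials. Put $S=T+k$.

**Lemma 8.** *There is a probability measure $\varpi$ on $[\xi_-,\xi_+]$, with infinite support, such that every polynomial $F$ of degree at most $S$ with $F(0)\ne0$ satisfies*

$$\int\ln|F|\,d\varpi\ge\ln|F(0)|-S\ln q.$$

*Proof.* The map

$$\chi(\zeta)=\tfrac12(\xi_++\xi_-)-\tfrac14(\xi_+-\xi_-)(\zeta+\zeta^{-1})$$

sends the unit circle onto $[\xi_-,\xi_+]$, and $\chi(1/q)=0$. Let $\varpi$ be the image under $\chi$ of the Poisson measure of the point $1/q$. The function $\zeta^SF(\chi(\zeta))$ is a polynomial, so the logarithm of its modulus is subharmonic. The Poisson inequality at $1/q$ is the claim. $\square$

Let $\xi_0,\dots,\xi_S\in[\xi_-,\xi_+]$ and $\varpi_0,\dots,\varpi_S>0$ be the nodes and weights of the Gauss quadrature rule for $\varpi$. The rule is exact up to degree $2S+1$. Let $\Lambda$ be a diagonal $D\times D$ matrix with these nodes as entries, where $\xi_r$ has multiplicity $\varpi_rD+O(1)$ as $D\to\infty$. Let $\Pi_r$ be the projection onto the eigenspace of $\xi_r$. We take

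$$G=U^T\Lambda U,$$

where $U$ is a uniformly distributed orthogonal matrix.

By conditioning on its random choices, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $T$ queries $v_1,\dots,v_T$. Append the queries $v_{T+\ell}=w^\ell$ for $1\le\ell\le k$.

Let $h_1,\dots,h_k$ be the standard basis of $K_0=\mathbb R^k$, and suppose that $D>k+2S$. For $t=1,\dots,S$, choose by a fixed rule a unit vector $h_{k+t}\perp K_{t-1}$ with $v_t\in K_{t-1}+\mathbb Rh_{k+t}$, and set

$$K_t=K_{t-1}+\mathbb Rh_{k+t}+\mathbb R\,Gv_t.$$

**Lemma 9.** *If $D$ is large enough, independently of the algorithm, then with probability at least $3/4$ all real polynomials $P_1,\dots,P_{k+S}$ satisfy*

$$\Big\|\sum_jP_j(G)h_j\Big\|^2\ge\frac12\sum_r\varpi_r\sum_jP_j(\xi_r)^2.\tag{19}$$

*Proof.* Reveal $U$ gradually. First reveal $Uh_1,\dots,Uh_k$. At step $t$, reveal $Uh_{k+t}$, which determines $Uv_t$, and then reveal $U^T(\Lambda Uv_t)=Gv_t$. After step $t$, the revealed information is the restriction of $U$ to $K_t$.

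A uniform orthogonal matrix, conditioned on one row or one column, is uniform among the orthogonal matrices with that row or column. By induction, $U$ is at every stage conditionally uniform among the orthogonal matrices consistent with what has been revealed. Thus, given the past, each $Uh_j$ is uniform on the unit sphere of a subspace of dimension $D'\ge D-k-2S$.

For $i<j$, the variable $\langle Uh_j,\Pi_rUh_i\rangle$ therefore has conditional second moment at most $1/D'$. The variable $\langle Uh_j,\Pi_rUh_j\rangle$ has conditional mean $\varpi_r+O(1/D)$ and conditional variance at most $2/D'$. These estimates do not depend on the algorithm.

By Chebyshev's inequality and a union bound, the following holds with probability at least $3/4$ when $D$ is large: for every $r$, the Gram matrix of $(\Pi_rUh_j)_{j\le k+S}$ is at least $\frac12\varpi_rI$. The left side of (19) equals $\sum_r\|\sum_jP_j(\xi_r)\Pi_rUh_j\|^2$, so (19) follows. $\square$

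We now represent vectors in the form $\sum_jP_j(G)h_j$. Call $(P_1,\dots,P_k)\in\mathbb R[\xi]^k$ the *head* of such a representation.

Let $M_0$ be the space of constant vectors in $\mathbb R[\xi]^k$. Suppose that every vector of $K_{t-1}$ has a representation with head in a linear space $M_{t-1}$, as is true for $t=1$. Adding a multiple of $h_{k+t}$ does not change the head, so $v_t$ has a representation with some head $p_t\in M_{t-1}$. Then $Gv_t$ has one with head $\xi p_t$. The same property therefore holds for $K_t$ and

$$M_t=M_{t-1}+\mathbb R\,\xi p_t.$$

All elements of $M_t$ have degree at most $t$.

**Lemma 10.** *The determinant of any $k$ elements of $M_t$ has degree at most $t$.*

*Proof.* This is clear for $t=0$. For $t\ge1$, write the elements as $m_\ell+c_\ell\,\xi p_t$ with $m_\ell\in M_{t-1}$ and $c_\ell\in\mathbb R$. Expand the determinant by multilinearity. The terms that contain $p_t$ twice vanish, and what remains is

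$$\det(m_1,\dots,m_k)+\xi\sum_\ell c_\ell\det(m_1,\dots,m_{\ell-1},p_t,m_{\ell+1},\dots,m_k).$$

By induction, each determinant here has degree at most $t-1$. $\square$

We can now finish the proof of Lemma 5. The residual $\lambda^\ell-Gw^\ell$ has a representation with head

$$R_\ell(\xi)=\lambda^\ell-\xi\,p_{T+\ell}(\xi)\in M_S.$$

The polynomial $\|R_\ell(\xi)\|^2$ has degree at most $2S$. On the event of Lemma 9, the exactness of the quadrature rule gives

$$2\|Gw^\ell-\lambda^\ell\|^2\ge\int\|R_\ell\|^2\,d\varpi.$$

Let $F=\det(R_1,\dots,R_k)$. By Lemma 10 its degree is at most $S$, and $F(0)=\det(\lambda^1,\dots,\lambda^k)$. If $F(0)=0$, then (15) is trivial. Otherwise Jensen's inequality, Hadamard's inequality and Lemma 8 give, in this order,

$$\sum_\ell\ln\big(\sqrt2\,\|Gw^\ell-\lambda^\ell\|\big)\ge\int\sum_\ell\ln\|R_\ell\|\,d\varpi\ge\int\ln|F|\,d\varpi\ge\ln|F(0)|-S\ln q.$$

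This is (15). $\square$
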